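\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator{\poly}{poly}
\newcommand{\E}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\paragraph}[1]{\medskip\noindent\textsl{#1.}}

\begin{document}
\title{Sample complexity of training Parameterized Quantum Circuits:\\
polynomial in the parameters, doubly exponential in the qubits}
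\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Training a parameterized quantum circuit (PQC) means maximizing its expectation value function from the outcomes of single runs. Dolzhkov, Ghandchi and Theis showed that, with $n$ parameters on $n$ qubits, this can take exponentially many runs.

We separate the roles of parameters and qubits. For black-box unitary circuits with $n$ bounded parameters on $q$ qubits, the optimal number of runs is $n^{\Theta(4^q)}$ once $n\ge5^q$. For fixed $q$, the exponent lies between $4^q-2^q$ and $4^q+3$, and an approximate global maximum can be found in polynomial time. On the other hand, about $\log_2n$ qubits suffice to force $\Omega(2^n)$ runs, even if every parameter is the angle of a single-qubit rotation. The upper bounds rest on a sharp inequality which limits how flat a plateau can be: for a matrix coefficient of a product of $n$ independent random $D\times D$ unitaries, the ratio of the squared maximum to the mean square is at most the volume of a Hamming ball of radius $D-1$.
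\end{abstract}

\section{Introduction}\label{sec:intro}
In variational quantum computing, a classical optimizer sets the parameters of a circuit, runs it, and receives a random measurement outcome. The cost of the method is largely the number of such runs. Dolzhkov, Ghandchi and Theis~\cite{DGT} studied this number for optimizers with unlimited computing power. They found a family of circuits in which one exact expectation value identifies the circuit, while training from single outcomes takes $2^{\Omega(n)}$ runs.

In that family, $n$ is both the number of parameters and the number of qubits. This leaves open whether the cost comes from the size of the parameter space or from the dimension of the Hilbert space. A natural guess is that $\poly(n,2^q)$ runs suffice for $n$ parameters on $q$ qubits, since that many numbers describe the whole circuit. We show that this guess is wrong, and we determine the correct order.

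Throughout, $d:=2^q$, $D:=4^q$ and $J:=[-1,1]$. A PQC consists of unitaries $W_0,\dots,W_n$ and Hermitian operators $H_1,\dots,H_n,M$ on $\CC^d$, with $\|H_j\|\le1$ and $\|M\|\le1$. Its \textit{expectation value function} is
\begin{equation}\label{eq:pqc}
 f(x)=\bra0U(x)^*MU(x)\ket0,\qquad
 U(x)=W_ne^{-\pi ix_nH_n}\cdots W_1e^{-\pi ix_1H_1}W_0,\qquad x\in J^n .
\end{equation}
Each parameter occurs once. The definition includes piecewise constant control pulses of bounded amplitude. We speak of a \textit{$\pm1$-PQC} if the eigenvalues of the $H_j$ and of $M$ lie in $\{\pm1\}$, as in the lower bound of~\cite{DGT}. Then $f$ has period~1 in each variable, and the restriction to $J^n$ is immaterial. A \textit{sample query} at $x$ returns a fresh random $Y\in\{\pm1\}$ with mean $f(x)$.

\begin{definition}
For $0<\eps\le1$, let $N(n,q,\eps)$ be the least $N$ for which some adaptive randomized algorithm does the following. Given at most $N$ sample queries to an arbitrary unknown PQC with $n$ parameters on $q$ qubits, it returns, with probability at least $2/3$, a point $\hat x$ with $f(\hat x)\ge\max f-\eps$. Let $N^\pm(n,q,\eps)$ be the same quantity for $\pm1$-PQCs.
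\end{definition}

\begin{theorem}\label{thm:main}
For every $q\ge1$ and $0<\eps\le1/4$ there are $c,C>0$ such that, for all large $n$,
\[
 c\,n^{4^q-2^q}\ \le\ N(n,q,\eps)\ \le\ C\,n^{4^q+3}\log^2n .
\]
Moreover, $N(n,q,1/4)=n^{\Theta(4^q)}$, with absolute constants, for all $q\ge2$ and $n\ge5^q$.
\end{theorem}

\begin{theorem}\label{thm:pm}
For all $n,q\ge1$, with $k:=\min\{n,2^q-1\}$,
\[
 \frac23\max\Bigl\{2,\frac{2n}{5k}\Bigr\}^{k}-2\ \le\ N^\pm(n,q,1/4)\ \le\ \poly(n,2^q)\sum_{i<4^q}\binom ni2^i .
\]
\end{theorem}

Thus the exponential lower bound of~\cite{DGT} already holds on $\lceil\log_2(n+1)\rceil$ qubits, and it fails on $\frac12\log_2n-\omega(1)$ qubits. For $\pm1$-PQCs we determine the exponent of $n$ only as $2^{\Theta(q)}$. As in~\cite{DGT}, all our lower bounds hold on average over a finite family which is known to the algorithm.

The algorithm behind these upper bounds uses unlimited computation. At the price of a larger exponent, that can be avoided.

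\begin{theorem}\label{thm:time}
For every fixed $q$, PQCs on $q$ qubits can be trained to accuracy $\eps$ from sample queries in time polynomial in $n$ and $1/\eps$.
\end{theorem}

For such results to hold, a circuit on few qubits must be unable to hide a peak in an exponentially flat plateau. This is the content of our main tool. Put
\[
 K_\ell(n,D):=\sum_{i<D}\binom ni(\ell-1)^i .
\]
For an integer $\ell$, this is the size of a Hamming ball of radius $D-1$ in $\{1,\dots,\ell\}^n$. In the next theorem, $D$ may be any positive integer.

\begin{theorem}\label{thm:ball}
Let $(\Omega,\mu)$ be a probability space, let $\ell>1$, and let $R_1,\dots,R_n$ be measurable maps from $\Omega$ to the unitary $D\times D$ matrices. Assume that
\begin{equation}\label{eq:one-gate}
 |\ip u{R_j(t)v}|^2\le\ell\;\E_{s\sim\mu}|\ip u{R_j(s)v}|^2
 \qquad\text{for all $j$, all $t\in\Omega$ and all $u,v\in\CC^D$.}
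\end{equation}
Then every matrix coefficient $g(x)=\ip u{R_n(x_n)\cdots R_1(x_1)v}$ satisfies
\begin{equation}\label{eq:ball}
 \sup_{x\in\Omega^n}|g(x)|^2\le K_\ell(n,D)\;\E_{x\sim\mu^n}|g(x)|^2 .
\end{equation}
The constant is best possible for all $n$, all $D$ and all $\ell\ge2$.
\end{theorem}

If $\mu$ is uniform on a finite set, \eqref{eq:one-gate} holds automatically with $\ell=|\Omega|$. Applying \eqref{eq:one-gate} to one variable after another would give the constant $\ell^n$. The theorem replaces it by a polynomial in $n$. As we will see, it follows that for \textit{every} $\pm1$-PQC, and uniformly random parameters,
\begin{equation}\label{eq:variance}
 \Var f\ \ge\ \frac{(\max f-\E f)^2}{\sum_{i<4^q}\binom ni2^i}\,.
\end{equation}

\paragraph{Earlier work}
Barren plateaus were identified in~\cite{McClean}. For circuits which form a 2-design on their dynamical Lie group, the variance is known exactly~\cite{Ragone}; inequality~\eqref{eq:variance} needs no such assumption. Query lower bounds that are exponential in the number of qubits appear in~\cite{DGT,AK,Nietner}. If the circuit is given explicitly, training is NP-hard already on logarithmically many qubits~\cite{BK}, but this says nothing about the number of samples. Sakos et al.~\cite{Sakos} give an approximation scheme for a constant number of parameters and many qubits, the regime opposite to Theorem~\ref{thm:time}.

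The closest relatives of Theorem~\ref{thm:ball} that we know are the Nikolskii inequalities for exponential sums in one variable~\cite{Erdelyi}, and the fact that small Hamming balls are hitting sets for regular branching programs~\cite{BRRY}. Our proof uses barrier functions of the kind employed by Marcus, Spielman and Srivastava~\cite{MSS}. Other borrowed ideas are credited where they are used.

\paragraph{Plan of the paper}
Theorem~\ref{thm:ball} is proved in Section~\ref{sec:flat}. Section~\ref{sec:upper} derives the upper bounds of Theorems~\ref{thm:main} and~\ref{thm:pm}, and Section~\ref{sec:lower} the lower bounds. Open questions follow. The appendix contains a standard statistical estimate and the proof of Theorem~\ref{thm:time}.

\section{Plateaus are never too flat}\label{sec:flat}
\paragraph{Notation}
For a $D\times D$ matrix $A$, define $e_k(A)$ by $\det(A+tI)=\sum_{k=0}^De_k(A)t^{D-k}$. We write $\partial_C$ for the derivative in the direction $C$. Note that
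\begin{equation}\label{eq:deriv}
 \partial_Ie_k=(D-k+1)\,e_{k-1}.
\end{equation}
Fix a positive semidefinite matrix $V$, and define
\[
 \phi_k(A):=\frac{\partial_Ve_k(A)}{e_k(A)},\qquad k=0,\dots,D .
\]
Then $\phi_0=0$. For $V=vv^*$ we have $\phi_D(A)=v^*A^{-1}v$, and this is the quantity we want to bound when $A$ is the second moment matrix of the random vector $R_n\cdots R_1v$. We will show that, from one gate to the next, the $\phi_k$ grow at most according to Pascal's rule.

\subsection{The barrier functions}
We use the following theorem of G{\aa}rding~\cite{Garding}. Let $P$ be a real homogeneous polynomial on a real vector space, with $P(I)\neq0$, such that $t\mapsto P(A+tI)$ has only real roots for every $A$. Then the set $\Gamma$ of those $A$ for which all these roots are negative is an open convex cone, and $P(A+iC)\ne0$ for all $A$ in the space and all $C\in\Gamma$.

Let $1\le k\le D$. By~\eqref{eq:deriv}, $e_k(A+tI)$ is a constant multiple of the $(D-k)$th derivative of $\det(A+tI)$. By Rolle's theorem, G{\aa}rding's theorem therefore applies to $e_k$ on the Hermitian matrices, and the resulting cone $\Gamma_k$ contains all positive definite matrices. The cone is invariant under unitary conjugation. The next lemma is standard (cf.~\cite{MSS}).

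\begin{lemma}\label{lem:fractions}
Let $A,C\in\Gamma_k$, and let $-r_1,\dots,-r_k$ be the roots of $t\mapsto e_k(A+tC)$. Then all $r_i$ are positive, and there are $w_i\ge0$ with
\[
 \phi_k(A+tC)=\sum_{i=1}^k\frac{w_i}{r_i+t}.
\]
In particular, $\phi_k(A+C)\le\phi_k(A)$.
\end{lemma}
\begin{proof}
The roots are real by G{\aa}rding's theorem. They are negative because $A+tC\in\Gamma_k$ for $t\ge0$.

Let $\Imag t>0$, and suppose first that $V$ is positive definite. If $\Imag s\ge0$, then $(\Imag t)C+(\Imag s)V\in\Gamma_k$, so $e_k(A+tC+sV)\ne0$. Hence the roots $s_i$ of this polynomial in $s$ lie in the open lower half-plane, and $\phi_k(A+tC)=-\sum_i1/s_i$ has negative imaginary part. By continuity, $\Imag\phi_k(A+tC)\le0$ for semidefinite $V$ as well.

So $t\mapsto\phi_k(A+tC)$ is a real rational function which vanishes at infinity, has its poles among the $-r_i$, and has nonpositive imaginary part on the upper half-plane. The last property forces each pole to be simple, with positive residue.
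\end{proof}

\begin{lemma}[Pascal's rule]\label{lem:pascal}
Let $A$ be positive definite, let $B$ be a convex combination of unitary conjugates of $A$, and let $0<p<1$. Then, for $1\le k\le D$,
\[
 \phi_k\bigl(pA+(1-p)B\bigr)\le\phi_k(A)+\frac{1-p}p\,\phi_{k-1}(A).
\]
\end{lemma}
\begin{proof}
Take $r_i,w_i$ from Lemma~\ref{lem:fractions} with $C=I$, and put
\[
 \tau:=\frac{e_k(A)}{\partial_Ie_k(A)}=\Bigl(\sum_i\frac1{r_i}\Bigr)^{-1}\le\min_ir_i .
\]
By~\eqref{eq:deriv}, we have $\phi_{k-1}=\partial_V\partial_Ie_k/\partial_Ie_k=\partial_I(\phi_ke_k)/\partial_Ie_k$. Therefore
\begin{equation}\label{eq:lower-barrier}
 \phi_{k-1}(A)=\phi_k(A)+\tau\,\partial_I\phi_k(A)=\sum_i\frac{w_i}{r_i}\Bigl(1-\frac\tau{r_i}\Bigr).
\end{equation}

For $0<\sigma<\tau$ we have $A-\sigma I\in\Gamma_k$. Since $\Gamma_k$ is convex and unitarily invariant, also $B-\sigma I\in\Gamma_k$. Using Lemma~\ref{lem:fractions}, and the fact that $\phi_k$ is homogeneous of degree $-1$, we get
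\[
 \phi_k\bigl(pA+(1-p)B\bigr)\le\phi_k\bigl(pA+(1-p)\sigma I\bigr)=\sum_i\frac{w_i}{r_i}\cdot\frac1{p+(1-p)\sigma/r_i}.
\]
Let $\sigma\to\tau$. For $s\in[0,1]$,
\[
 \frac1{p+(1-p)s}\le1+\frac{1-p}p(1-s),
\]
because the left side is convex and the two sides agree at $s=0$ and $s=1$. Apply this with $s=\tau/r_i$ and compare with~\eqref{eq:lower-barrier}.
\end{proof}

\subsection{Conclusion of the proof of Theorem~\ref{thm:ball}}
\begin{proof}[Proof of the inequality]
Fix $z\in\Omega^n$, and let $Q_j:=R_j(z_j)\cdots R_1(z_1)$ and $Q_0:=I$. Replacing $R_j(t)$ by $Q_j^*R_j(t)Q_{j-1}$ and $u$ by $Q_n^*u$ preserves both $g$ and~\eqref{eq:one-gate}. So we may assume that $R_j(z_j)=I$ for all $j$. Then $g(z)=\ip uv$.

Let $p:=1/\ell$ and $\Phi_j(A):=\E_sR_j(s)AR_j(s)^*$. Condition~\eqref{eq:one-gate} at $t=z_j$ says that $\Phi_j(ww^*)-p\,ww^*$ is positive semidefinite for every $w$. Hence
\[
 \Phi_j(A)=pA+(1-p)\Psi_j(A),
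\]
where the linear map $\Psi_j$ is positive, unital and trace preserving. Let $A$ be Hermitian, and let $(\alpha_c)$ and $(\beta_b)$ be orthonormal eigenbases of $A$ and $\Psi_j(A)$. The matrix with entries $\ip{\beta_b}{\Psi_j(\alpha_c\alpha_c^*)\beta_b}$ is doubly stochastic, and it maps the vector of eigenvalues of $A$ to that of $\Psi_j(A)$. By Birkhoff's theorem, $\Psi_j(A)$ is a convex combination of unitary conjugates of $A$.

Now take $V:=vv^*$ and $\eta>0$, and define the positive definite matrices $A_0:=V+\eta I$ and $A_j:=\Phi_j(A_{j-1})$. We claim that
\[
 \phi_k(A_j)\le K_\ell(j,k)\qquad(0\le j\le n,\ 0\le k\le D).
\]
For $k=0$ both sides vanish. For $j=0$ and $k\ge1$, we have $e_k(\eta I+tV)=a+bt$ with $a>0$ and $b\ge0$, so $\phi_k(A_0)=b/(a+b)\le1=K_\ell(0,k)$. The induction step is Lemma~\ref{lem:pascal} together with
\[
 K_\ell(j,k)=K_\ell(j-1,k)+(\ell-1)K_\ell(j-1,k-1).
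\]
In particular $v^*A_n^{-1}v\le K_\ell(n,D)$. By the Cauchy--Schwarz inequality,
\[
 |g(z)|^2\le(v^*A_n^{-1}v)(u^*A_nu)\le K_\ell(n,D)\bigl(\E|g|^2+\eta\|u\|^2\bigr).
\]
Let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of sharpness]
Let $\ell\ge2$, $\Omega=\{0,1\}$ and $\mu(\{0\})=1/\ell$. Then \eqref{eq:one-gate} holds for all choices of $R_j$. The function $\chi$ with $\chi(0)=\sqrt{\ell-1}$ and $\chi(1)=-1/\sqrt{\ell-1}$ has mean~0 and variance~1. Hence
\[
 G(x):=\sum_{S\subseteq\{1,\dots,n\},\ |S|<D}\ \prod_{j\in S}\chi(0)\chi(x_j)
\]
satisfies $G(0)=\E G^2=K_\ell(n,D)$, which is equality in~\eqref{eq:ball}. Since $G$ is symmetric, it equals $Q(|x|)$, where $|x|=\sum_jx_j$ and $Q$ is a polynomial of degree less than $D$. The function $Q\bigl((e^{i\theta|x|}-1)/(i\theta)\bigr)$ is a matrix coefficient for $R_j(t)=\diag(e^{ik\theta t})_{0\le k<D}$, and it tends to $G$ as $\theta\to0$.
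\end{proof}

\section{Polynomially many samples are enough}\label{sec:upper}
\paragraph{Notation}
We treat two classes at once. Either $\mathcal F$ is the set of expectation value functions of all PQCs and $\ell:=3D^2$, or $\mathcal F$ is that of all $\pm1$-PQCs and $\ell:=3$. In both cases $K:=K_\ell(n,D)$, so that
\begin{equation}\label{eq:K}
 \ell\le K\le(n\ell)^{D-1}.
\end{equation}
Expectations over parameters, and the norm $\|\cdot\|_2$ of functions, refer to the uniform distribution.

Equip the $d\times d$ matrices with the Hilbert--Schmidt inner product. Conjugation by $W_je^{-\pi itH_j}$ is a unitary operator $R_j(t)$ on this $D$-dimensional space. With $v_0:=W_0\ket0\bra0W_0^*$, the state after $j$ gates and the expectation value are
\[
 v_j(x):=R_j(x_j)\cdots R_1(x_1)v_0,\qquad f(x)=\ip M{v_n(x)}.
\]
The $v_j(x)$ are unit vectors in the real $D$-dimensional space of Hermitian matrices, and $M$ has length at most $\sqrt d$.

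Condition~\eqref{eq:one-gate} holds. For $\pm1$-PQCs, a matrix coefficient of $R_j(t)$ is a combination of the three orthonormal functions $1,e^{\pm2\pi it}$, and we use Cauchy--Schwarz. In general it is a combination of at most $D$ functions $e^{i\omega t}$ with real $\omega$. By \cite[Theorem~2.3]{Erdelyi}, a combination $g$ of $k$ such functions satisfies $\sup_J|g|\le\frac{\pi k}2\|g\|_2$. The same arguments show that if $h$ is a difference of two functions in $\mathcal F$, with all variables but one fixed, then
\begin{equation}\label{eq:one-variable}
 \sup_th(t)^2\le4\ell\;\E_th(t)^2 .
\end{equation}
Taking $u=M-(\E f)I$ in Theorem~\ref{thm:ball} now gives~\eqref{eq:variance}. The goal of this section is to learn the entire function $f$.

\begin{proposition}\label{prop:learn}
Let $\Lambda:=\ln(nDK/\eps)$. There is an algorithm which, for every $f\in\mathcal F$, makes
\[
 O\bigl(K\,\ell\,n^4D^2\Lambda^2/\eps^2\bigr)
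\]
sample queries and, with probability at least $4/5$, returns $\hat f\in\mathcal F$ with $\sup|\hat f-f|\le\eps/2$.
\end{proposition}

A maximizer of $\hat f$ is $\eps$-optimal for $f$. With~\eqref{eq:K}, the proposition therefore implies all the upper bounds in Theorems~\ref{thm:main} and~\ref{thm:pm}.

One could sample at uniformly random points and apply Theorem~\ref{thm:ball} to the difference of two candidates. That difference lives in dimension $2D$, so the exponent would double. We avoid this loss by collecting, adaptively, prefixes whose states approximately span all reachable states. Such spanning sets, controlled by a determinant potential, are also used for learning low-rank sequence models~\cite{LM,GLS}.

\subsection{From random suffixes to all parameter settings}
Fix a circuit for $f$, and put $\gamma:=\eps/(48n\sqrt{Kd})$. Let $X$ be a nonempty finite list of points in $J^n$. We say that $X$ \textit{covers} $x\in J^n$ if, for each $j=1,\dots,n$, there is $c^j\in\RR^X$ with
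\[
 \sum_{r\in X}(c^j_r)^2\le1\qquad\text{and}\qquad\Bigl\|v_j(x)-\sum_{r\in X}c^j_r\,v_j(r)\Bigr\|\le\gamma .
\]
Write $r_{\le j}$ for the first $j$ coordinates of $r$. For a function $h$ on $J^n$, define
\[
 \mathcal E_j(h):=\sum_{r\in X}\E_{y\in J^{n-j}}\,h(r_{\le j},y)^2,\qquad\mathcal E(h):=\sum_{j=0}^n\mathcal E_j(h).
\]

\begin{lemma}\label{lem:transfer}
If $X$ covers $x$, then every $f'\in\mathcal F$ satisfies
\[
 |f'(x)-f(x)|\le3\sqrt{K\ell(n+1)\,\mathcal E(f'-f)}+\eps/16 .
\]
\end{lemma}
\begin{proof}
Let $h:=f'-f$ and $\mathcal E_j:=\mathcal E_j(h)$. Let $c^0$ be any standard basis vector of $\RR^X$, and put
\[
 F_j:=\sum_rc^j_r\,f'(r_{\le j},x_{>j}).
\]
Then $F_0=f'(x)$, and $|F_n-f(x)|\le\sqrt{\mathcal E_n}+\sqrt d\,\gamma$. For $1\le j\le n$ we have $F_{j-1}-F_j=g'(x_{>j})$, where
\[
 g'(y):=\sum_rc^{j-1}_rf'(r_{\le j-1},x_j,y)-\sum_rc^j_rf'(r_{\le j},y).
\]
The function $g'$ is a matrix coefficient of the last $n-j$ gates of a circuit for $f'$. So Theorem~\ref{thm:ball} applies in dimension $D$, and $|F_{j-1}-F_j|\le\sqrt K\,\|g'\|_2$.

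Define $g$ in the same way with $f$ in place of $f'$. Then $g(y)=\ip M{R_n(y_n)\cdots R_{j+1}(y_{j+1})w}$, where
\[
 w=R_j(x_j)\sum_rc_r^{j-1}v_{j-1}(r)-\sum_rc^j_rv_j(r).
\]
Both terms are within $\gamma$ of $v_j(x)$, so $|g|\le2\sqrt d\,\gamma$. By Cauchy--Schwarz, and by~\eqref{eq:one-variable} in the $j$th variable,
\[
 \|g'-g\|_2\le\Bigl(\sum_r\E_y\,h(r_{\le j-1},x_j,y)^2\Bigr)^{1/2}+\sqrt{\mathcal E_j}\le2\sqrt{\ell\,\mathcal E_{j-1}}+\sqrt{\mathcal E_j}.
\]
Summing over $j$ gives
\[
 |h(x)|\le3\sqrt{K\ell}\,\sum_{j=0}^n\sqrt{\mathcal E_j}+3n\sqrt{Kd}\,\gamma .
\]
The claim follows from Cauchy--Schwarz and the definition of $\gamma$.
\end{proof}

\begin{lemma}\label{lem:rounds}
There is $T_0=O(nD\Lambda)$, independent of the circuit, with the following property. If no point of a list $X$, from the second on, is covered by its predecessors, then $|X|\le T_0$.
\end{lemma}
\begin{proof}
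For a list $X$, let $S_j:=\gamma^2I+\sum_{r\in X}v_j(r)v_j(r)^{\mathsf T}$, a real $D\times D$ matrix. For a vector $v$, put $c_r:=v_j(r)^{\mathsf T}S_j^{-1}v$ and $w:=\gamma^2S_j^{-1}v$. Then
\[
 v=\sum_rc_rv_j(r)+w,\qquad\sum_rc_r^2+\|w\|^2/\gamma^2=v^{\mathsf T}S_j^{-1}v .
\]
So if $x$ is not covered, then $v_j(x)^{\mathsf T}S_j^{-1}v_j(x)>1$ for some $j$. Appending $x$ at least doubles this $\det S_j$, and decreases none of the other determinants. Considering $\prod_{j=1}^n\det(S_j/\gamma^2)$, we find that a list as in the lemma satisfies $2^{|X|-1}\le(1+|X|/\gamma^2)^{nD}$. Hence $|X|=O(nD\log(nD/\gamma))=O(nD\Lambda)$.
\end{proof}

\subsection{The algorithm}
Let $\zeta:=e^{-C_0\Lambda}$, for an absolute constant $C_0\ge1$ to be chosen below. A circuit is given by $2n+2$ matrices of norm at most~1. If the matrices of two circuits differ by at most $\zeta/(10n+10)$ each, in operator norm, their functions differ by at most $\zeta$. The usual volume argument thus gives a finite set $\mathcal N\subset\mathcal F$ which approximates every member of $\mathcal F$ uniformly within $\zeta$, with
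\[
 \beta:=\ln(10|\mathcal N|)=O(C_0nD\Lambda).
\]
Let $m=O(K\ell n\beta/\eps^2)$ be the least integer with $3\sqrt{32K\ell(n+1)\beta/m}\le\eps/16$.

\medskip\noindent
\textbf{Algorithm.} Start with the empty list $X$ and with $x:=0$. Perform at most $T_0$ rounds of the following steps, and then return any $\hat f\in\mathcal V$.
\begin{enumerate}
\item Append $x$ to $X$.
\item For each $j=0,\dots,n$, make $m$ sample queries at points $(x_{\le j},y)$, each with a fresh uniform $y\in J^{n-j}$.
\item For $f'\in\mathcal N$, let $L(f'):=\sum_i(Y_i-f'(z_i))^2$, summed over all queries $z_i$ and answers $Y_i$ so far. Put $\mathcal V:=\{f'\in\mathcal N: L(f')\le\min_{\mathcal N}L+4\beta\}$.
\item If two members of $\mathcal V$ differ by more than $\eps/4$ at some point, let $x$ be such a point. Otherwise stop.
\end{enumerate}

The sets $\mathcal V$ are the usual least-squares confidence sets (cf.~\cite{RVR}). We prove the following in Appendix~\ref{apx:ls}.

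\begin{lemma}\label{lem:ls}
Let $f\in\mathcal N$. With probability at least $9/10$, in every round we have $f\in\mathcal V$, and $\mathcal E(f'-f)\le32\beta/m$ for all $f'\in\mathcal V$.
\end{lemma}

\subsection{Conclusion of the proof of the upper bounds}
\begin{proof}[Proof of Proposition~\ref{prop:learn}]
Suppose first that $f\in\mathcal N$, and that the event of Lemma~\ref{lem:ls} occurs. By Lemma~\ref{lem:transfer} and the choice of $m$, all members of $\mathcal V$ are within $\eps/8$ of $f$ at every covered point. So a point chosen in Step~4 is never covered. By Lemma~\ref{lem:rounds}, the algorithm stops in Step~4 of one of its $T_0$ rounds. Since $f\in\mathcal V$, we then have $\sup|\hat f-f|\le\eps/4$.

The number of queries is at most
\[
 N:=T_0(n+1)m=O(C_0K\ell n^4D^2\Lambda^2/\eps^2)=O(C_0e^{6\Lambda}).
\]
Choose $C_0$ so large that $N\zeta\le1/5$ and $\zeta\le\eps/4$. For a general $f\in\mathcal F$, take $f_0\in\mathcal N$ within $\zeta$ of $f$. As in~\cite{DGT}, couple the runs on $f$ and on $f_0$ so that, as long as they agree, the next answers differ with probability at most $\zeta/2$. The two runs coincide with probability at least $9/10$. Hence $\sup|\hat f-f|\le\eps/4+\zeta\le\eps/2$ with probability at least $4/5$.
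\end{proof}

\subsubsection*{Notes about the upper bounds}
The factor $K$ is the price of seeing only one observable. Suppose that in each run the algorithm may instead measure a Pauli string $P$ of its choice. Draw $P$ uniformly in every query, and replace $f(x)$ by the vector $(\tr Pv_n(x))_P$, normed by the root mean square of its entries. In Lemma~\ref{lem:transfer}, the norm of $g'(y)$ is then independent of $y$, by unitarity. So the same proof works with $\ell$ in place of $K$, and it learns all output states with $\poly(n,2^q,1/\eps)$ runs.

\section{The exponent cannot be small}\label{sec:lower}
\subsection{From flat families to lower bounds}
Since $N(n,q,\eps)$ is nonincreasing in $\eps$, we take $\eps=1/4$. We begin with a standard comparison with fair coins.

\begin{lemma}\label{lem:info}
Let $(f_a)$ be a finite family of functions with $|f_a|\le9/10$ and $\max f_a\ge1/2$. Suppose that, for uniformly random $a$,
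\[
 \E_af_a(x)^2\le\nu\le1/36\qquad\text{for all $x$.}
\]
Then an algorithm which finds a $1/4$-optimal point with probability at least $2/3$, on average over $a$, needs at least $1/(21\nu)$ sample queries.
\end{lemma}
\begin{proof}
Suppose that the algorithm makes $N$ queries. Let $P_a$ be the law of its transcript on $f_a$, and $P_\circ$ the law when all answers are fair coins. The relative entropy of a fair coin with respect to a coin with mean $y$ is $-\frac12\ln(1-y^2)$, which is at most $2y^2$ for $|y|\le9/10$. Under $P_\circ$, the queries do not depend on $a$. So the chain rule gives $\E_a\mathrm{KL}(P_\circ\|P_a)\le2N\nu$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $\sqrt{N\nu}$.

Success requires $f_a(\hat x)\ge1/4$. Under $P_\circ$ this has probability at most $16\nu\le4/9$, by Markov's inequality. Hence $\sqrt{N\nu}\ge2/9$.
\end{proof}

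Our first two families have the form $f_a(x)=G(\ip ax/n)$ with hidden signs $a\in\{\pm1\}^n$, where $G$ vanishes to high order at~0. Such functions are known to be hard in bandit optimization~\cite{RHJR}. The task here is to realize them on few qubits. We will use Khintchine's inequality in the form
\begin{equation}\label{eq:khintchine}
 \E_a\bigl(\ip ax/n\bigr)^{2s}\le(2s-1)!!\;n^{-s}\le(s/n)^s\qquad(x\in J^n).
\end{equation}

\subsection{Circuits with a single Hamiltonian}
A Hamiltonian with $d$ levels can have $d^2-d+1$ distinct differences of eigenvalues, as in the Golomb encodings of~\cite{PS}. We use all of these frequencies to cancel Taylor coefficients, while keeping a peak of constant height.

\begin{lemma}\label{lem:vanish}
Let $d\ge2$ and $s:=d^2-d$. There are Hermitian $H,M$ on $\CC^d$ with $\|M\|\le9/10$, a unit vector $\psi$, and $T,C>0$, such that $g(t):=\bra\psi e^{itH}Me^{-itH}\ket\psi$ satisfies $g(T)\ge1/2$, and $|g(t)|\le C|t|^s$ for all $t\in\RR$.
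\end{lemma}
\begin{proof}
For small $\eta>0$, let $H:=\diag(\lambda_0,\dots,\lambda_{d-1})$ with $\lambda_0=0$, $\lambda_1=\eta$, and $\lambda_j=3^j$ for $j\ge2$. The set $\Sigma$ of differences $\lambda_j-\lambda_k$ consists of
\[
 0,\quad\pm\eta,\quad\pm3^j,\quad\pm(3^j-\eta),\quad3^j-3^k\qquad(j,k\ge2,\ j\ne k).
\]
These $s+1$ numbers are distinct. For $\omega\in\Sigma$, put
\[
 c_\omega:=\prod_{\omega'\in\Sigma\setminus\{\omega\}}(\omega-\omega')^{-1},\qquad b_\omega:=\frac{c_\omega}{2c_0},\qquad g_0(t):=\sum_{\omega\in\Sigma}b_\omega e^{i\omega t}.
\]
The $c_\omega$ are the weights of a divided difference of order $s$, so $\sum_\omega c_\omega\omega^k=0$ for $0\le k<s$. Thus $g_0$ vanishes to order $s$ at~0. Its $s$th derivative is bounded, so $|g_0(t)|\le C|t|^s$ for some $C$. As $\Sigma=-\Sigma$ and $s$ is even, we have $b_{-\omega}=b_\omega$.

Let $\eta\to0$. The three frequencies $0,\pm\eta$ merge, while the others merge at most in pairs. Hence, for some constant $\Pi\ne0$, we have $c_0\sim-\Pi\eta^{-2}$ and $c_{\pm\eta}\sim\frac12\Pi\eta^{-2}$, and all other $c_\omega$ are $O(\eta^{-1})$. So $b_0=\frac12$, $b_{\pm\eta}\to-\frac14$, and all other $b_\omega$ are $O(\eta)$. In particular, $g_0(\pi/\eta)\to1$.

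Let $\psi$ be the unit vector with $\psi_j=\eta^{1/4}$ for $j\ge2$ and $\psi_0=\psi_1>0$. Let $M_0$ be the real symmetric matrix with diagonal entries $\frac12$ and off-diagonal entries $b_{\lambda_j-\lambda_k}/(\psi_j\psi_k)$. Then $\bra\psi e^{itH}M_0e^{-itH}\ket\psi=g_0(t)$, and
\[
 M_0\longrightarrow\frac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\oplus\frac12I_{d-2},
\]
a matrix of norm~1. Fix a sufficiently small $\eta$, and take $M:=\frac34M_0$ and $T:=\pi/\eta$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
First let $q$ be fixed, and use Lemma~\ref{lem:vanish}. For $a\in\{\pm1\}^n$, take $W_0\ket0=\psi$, $W_1=\dots=W_n=I$, and $H_j:=a_jTH/(\pi n)$. For large $n$ this is a PQC, and its function is
\[
 f_a(x)=g\bigl(T\ip ax/n\bigr).
\]
We have $f_a(a)\ge1/2$. By~\eqref{eq:khintchine}, $\E_af_a(x)^2=O(n^{-s})$ uniformly in $x$. Lemma~\ref{lem:info} gives the bound $\Omega(n^{4^q-2^q})$.

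For a bound which is uniform in $q\ge2$, we use a second family. Let $n\ge D$, $b:=d/2$ and $s:=b^2/2=D/8\ge2$. Let $(p_k)_{0\le k<b^2}$ be the law of the sum of two independent random variables, one uniform on $\{0,\dots,s-1\}$ and one binomial with parameters $s$ and $1/2$. Then $p_k\le1/s$. Define the $b\times b$ matrix $B$ by $B_{jk}:=\frac b2\,p_{bj+k}$ for $0\le j,k<b$. Its entries lie in $[0,1/b]$, so $\|B\|\le1$. Put
\[
 H:=\diag(bj)_{0\le j<b}\oplus\diag(-k)_{0\le k<b},\qquad M:=\begin{pmatrix}0&B\\B^{\mathsf T}&0\end{pmatrix},
\]
and let $\psi$ be the uniform superposition. Then
\[
 g(t):=\bra\psi e^{itH}Me^{-itH}\ket\psi=\frac12\sum_kp_k\cos kt,\qquad g(0)=\frac12,\qquad|g(t)|\le\frac12|\cos(t/2)|^s .
\]
Take $W_0\ket0=e^{-\pi iH}\psi$, the other $W_j=I$, and $H_j:=-a_jH/n$, which has norm at most~1. Then $f_a(x)=g(\pi-\pi\ip ax/n)$. So $f_a(a)=1/2$, and by~\eqref{eq:khintchine},
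\[
 \E_af_a(x)^2\le\frac14\Bigl(\frac{\pi^2s}{4n}\Bigr)^s\le\frac14\Bigl(\frac D{3n}\Bigr)^s\le\frac1{36}\Bigl(\frac Dn\Bigr)^s.
\]
Lemma~\ref{lem:info} yields
\[
 N(n,q,1/4)\ge(n/4^q)^{4^q/8}.
\]
For $n\ge5^q$ we have $n/4^q\ge n^{1-\log_54}$, so this is $n^{\Omega(4^q)}$.
\end{proof}

\subsection{Circuits with single-qubit rotations}
The families above use weak generators, which $\pm1$-PQCs do not have. For these we use the quantum Zeno effect~\cite{MS}: a rotation by a random angle acts like a measurement, and frequent measurements block a slow transition.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:pm}]
Number the computational basis $\ket0,\dots,\ket{d-1}$, and let $Z\ket b:=(-1)^b\ket b$. This is the Pauli $Z$ operator on the last qubit. Put $m:=\lfloor n/k\rfloor\ge1$ and $\theta:=\pi/(m+1)$. For $b=1,\dots,k$, let $G_b$ be the real rotation by the angle $\theta/2$ in the plane of $\ket{b-1}$ and $\ket b$. The circuit applies the blocks
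\[
 U_b:=G_b\,e^{-\pi ix_{b,m}Z}\,G_b\cdots G_b\,e^{-\pi ix_{b,1}Z}\,G_b
\]
in the order $b=1,\dots,k$. The remaining $n-km$ parameters control $Z$-rotations at the end. The observable is $M:=2\ket k\bra k-I$.

Before block $b$, the state is supported on $\ket0,\dots,\ket{b-1}$, and $U_b$ preserves the plane of $\ket{b-1}$ and $\ket b$. So the outcome $+1$ has probability
\[
 P(x)=\prod_{b=1}^k|\bra bU_b\ket{b-1}|^2,\qquad\text{and }P(0)=1.
\]
As in~\cite{DGT}, we hide a uniform shift $a\in\{0,\frac13,\frac23\}^n$ in the fixed gates, so that $f_a(x)=2P(x-a)-1$.

Fix $x$, and consider one block on the input $\ket{b-1}$. Averaging over a shift removes the off-diagonal entries of the density matrix at that place. Each of the $m+1$ rotations $G_b$ therefore multiplies the difference of the two populations by $\cos\theta\ge0$. The average of the $b$th factor of $P(x-a)$ is thus
\[
 \frac{1-\cos^{m+1}\theta}2\le\min\Bigl\{\frac12,\frac{\pi^2}{4(m+1)}\Bigr\}\le\min\Bigl\{\frac12,\frac{5k}{2n}\Bigr\}.
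\]
The blocks have independent shifts, so $\E_aP(x-a)\le\nu:=\min\{\frac12,\frac{5k}{2n}\}^k$.

We finish as in the plateau game of~\cite{DGT}. Fix the internal randomness of an algorithm with $N$ queries. Let $z_1,\dots,z_N$ be its queries, and $\hat x$ its output, when all answers are $-1$. These points do not depend on $a$. The probability that the algorithm ever sees $+1$ is at most $\sum_i\E_aP(z_i-a)\le N\nu$. If it does not, success requires $P(\hat x-a)\ge7/8$, which has probability at most $8\nu/7$. Hence $(N+2)\nu\ge2/3$.
\end{proof}

\subsubsection*{Notes about the lower bounds}
The outlook of~\cite{DGT} asks, in view of~\cite{HN}, whether samples of derivatives would remove the obstacle. They do not. For $\pm1$-PQCs this follows from the parameter-shift rule~\cite{Schuld}: $\partial_jf/(2\pi)$ is half the difference of two values of $f$. So a $\pm1$ sample with mean $\partial^\alpha f(x)/(2\pi)^{|\alpha|}$ can be simulated by one sample query, and Theorem~\ref{thm:pm} is unaffected. In the family built from Lemma~\ref{lem:vanish}, a $\pm1$ sample with mean $\partial_jf_a/(2\pi\|H_j\|)$ has mean $\pm g'/(2\|H\|)$, which vanishes to order $s-1$. The proof of Lemma~\ref{lem:info} then still gives $\Omega(n^{4^q-2^q-1})$ queries.

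Without unitarity, one qubit is enough for an exponential lower bound. Use the generator $\sqrt{2/3}\,X+\sqrt{1/3}\,Z$ in every gate, with shifts $a\in\{0,\frac13,\frac23\}^n$, and dephase in the $Z$ basis after each gate. The observable $\frac9{10}Z$ gives $f_a(x)=\frac9{10}\prod_j\bigl(\frac13+\frac23\cos2\pi(x_j-a_j)\bigr)$, essentially the family of~\cite{DGT}. By Lemma~\ref{lem:info}, it needs $\Omega(3^n)$ queries.

\section{Outlook}
For $\pm1$-PQCs on $q$ qubits, the exponent of $n$ lies between $2^q-1$ and $4^q+3$, and we have not been able to decide which end is closer to the truth. Since Theorem~\ref{thm:ball} is sharp, an improvement of~\eqref{eq:variance} has to use more about these circuits than unitarity and~\eqref{eq:one-gate}. For general PQCs, an additive gap of $2^q+3$ remains in the exponent. It is also open whether the number of samples in Theorem~\ref{thm:main} can be achieved with a comparable running time.

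\begin{thebibliography}{99}\small
\bibitem{AK} E.~R. Anschuetz, B.~T. Kiani. Quantum variational algorithms are swamped with traps. \textit{Nat. Commun.} 13, 7760 (2022).
\bibitem{BK} L.~Bittel, M.~Kliesch. Training variational quantum algorithms is NP-hard. \textit{Phys. Rev. Lett.} 127, 120502 (2021).
\bibitem{BRRY} M.~Braverman, A.~Rao, R.~Raz, A.~Yehudayoff. Pseudorandom generators for regular branching programs. \textit{SIAM J. Comput.} 43, 973--986 (2014).
\bibitem{DGT} E.~Dolzhkov, B.~Ghandchi, D.~O. Theis. Information content of queries in training Parameterized Quantum Circuits. arXiv:1903.12611 (2019).
\bibitem{Erdelyi} T.~Erd\'elyi. Inequalities for exponential sums. arXiv:1602.02315 (2016). The constant $\pi/2$ is credited there to S.~Denisov.
\bibitem{Garding} L.~G{\aa}rding. An inequality for hyperbolic polynomials. \textit{J. Math. Mech.} 8, 957--965 (1959).
\bibitem{GLS} N.~Golowich, A.~Liu, A.~Shetty. Provably learning from modern language models via low logit rank. arXiv:2512.09892 (2025).
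\bibitem{HN} A.~W. Harrow, J.~C. Napp. Low-depth gradient measurements can improve convergence in variational hybrid quantum-classical algorithms. \textit{Phys. Rev. Lett.} 126, 140502 (2021).
\bibitem{LM} A.~Liu, A.~Moitra. Model stealing for any low-rank language model. arXiv:2411.07536 (2024).
\bibitem{MSS} A.~W. Marcus, D.~A. Spielman, N.~Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison--Singer problem. \textit{Ann. of Math.} 182, 327--350 (2015).
\bibitem{McClean} J.~R. McClean, S.~Boixo, V.~N. Smelyanskiy, R.~Babbush, H.~Neven. Barren plateaus in quantum neural network training landscapes. \textit{Nat. Commun.} 9, 4812 (2018).
\bibitem{MS} B.~Misra, E.~C.~G. Sudarshan. The Zeno's paradox in quantum theory. \textit{J. Math. Phys.} 18, 756--763 (1977).
\bibitem{Nietner} A.~Nietner. Unifying (quantum) statistical and parametrized (quantum) algorithms. arXiv:2310.17716 (2023).
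\bibitem{PS} E.~Peters, M.~Schuld. Generalization despite overfitting in quantum machine learning models. \textit{Quantum} 7, 1210 (2023).
\bibitem{Ragone} M.~Ragone et al. A Lie algebraic theory of barren plateaus for deep parameterized quantum circuits. \textit{Nat. Commun.} 15, 7172 (2024).
\bibitem{RHJR} N.~Rajaraman, Y.~Han, J.~Jiao, K.~Ramchandran. Statistical complexity and optimal algorithms for nonlinear ridge bandits. \textit{Ann. Statist.} 52 (2024).
\bibitem{RVR} D.~Russo, B.~Van Roy. Eluder dimension and the sample complexity of optimistic exploration. \textit{NeurIPS} (2013).
\bibitem{Sakos} I.~Sakos, A.~Varvitsiotis, G.~Korpas, W.~Lin. Global optimization for parametrized quantum circuits. arXiv:2603.21757 (2026).
\bibitem{Schuld} M.~Schuld, V.~Bergholm, C.~Gogolin, J.~Izaac, N.~Killoran. Evaluating analytic gradients on quantum hardware. \textit{Phys. Rev. A} 99, 032331 (2019).
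\end{thebibliography}

\appendix
\section*{APPENDIX}
\section{The confidence sets}\label{apx:ls}
\begin{proof}[Proof of Lemma~\ref{lem:ls}]
Fix $f'\in\mathcal N$, and let $h:=f'-f$. The $i$th query contributes
\[
 \xi_i:=h(z_i)^2-2h(z_i)\bigl(Y_i-f(z_i)\bigr)
\]
to $L(f')-L(f)$. Given the past and $z_i$, the variable $Y_i-f(z_i)$ is centered and lies in an interval of length~2. By Hoeffding's lemma, and since $|h|\le2$, the conditional mean of $e^{-\xi_i/4}$ is at most
\[
 e^{-h(z_i)^2/8}\le1-h(z_i)^2/16 .
\]
Let $\sigma_i$ be the mean of $h(z_i)^2$ given the past. Then $\exp\sum_{i\le t}(\sigma_i/16-\xi_i/4)$ is a nonnegative supermartingale which starts at~1. By the maximal inequality, it ever exceeds $e^\beta$ with probability at most $e^{-\beta}$.

In Step~3 of any round we have $\sum_i\sigma_i=m\,\mathcal E(h)$. A union bound over $\mathcal N$ shows that, with probability at least $9/10$,
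\[
 L(f')-L(f)\ge\frac m4\,\mathcal E(f'-f)-4\beta
\]
in all rounds and for all $f'\in\mathcal N$. This gives $f\in\mathcal V$. For $f'\in\mathcal V$, the left side is at most $4\beta$, which gives the second claim.
\end{proof}

\section{Training in polynomial time}\label{apx:time}
\begin{proof}[Proof of Theorem~\ref{thm:time}]
We use the notation of Section~\ref{sec:upper}. Since $f$ is $2\pi$-Lipschitz in each variable, there is a grid $G\subset J$ of size $O(n/\eps)$, independent of $f$, with $\max_{G^n}f\ge\max f-\eps/4$. For prefixes $a,b\in G^j$, put
\[
 \Delta(a,b):=\E_y\bigl(f(a,y)-f(b,y)\bigr)^2 .
\]
To estimate it, draw $y$, and take samples $Y_1,Y_3$ at $(a,y)$ and $Y_2,Y_4$ at $(b,y)$. Then $(Y_1-Y_2)(Y_3-Y_4)$ is bounded and has mean $\Delta(a,b)$. So polynomially many queries determine $\Delta(a,b)$ within $\delta:=\eps^2/(48n^2K)$, with a failure probability that is exponentially small in $n/\eps$. By the Lipschitz bound, $O(\log(n/\delta))$ random bits per coordinate of $y$ suffice.

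Let $S_0$ consist of the empty prefix. To form $S_j$, scan $S_{j-1}\times G$, and keep a prefix if its estimated $\Delta$ to every prefix kept so far exceeds $2\delta$. Finally, estimate $f$ on $S_n$ within $\eps/4$, and return the point with the best estimate.

Suppose that all estimates are accurate. Distinct $a,b\in S_j$ satisfy $\delta<\Delta(a,b)\le d\,\|v_j(a)-v_j(b)\|^2$. By a volume argument, $|S_j|\le(1+2\sqrt{d/\delta})^D$. By~\eqref{eq:K}, this is polynomial in $n/\eps$ for fixed $q$. We abort if the bound is exceeded. The running time is then polynomial, and we can make all estimates accurate simultaneously with probability at least $2/3$.

If $a$ is discarded, then $\Delta(a,b)\le3\delta$ for some $b\in S_j$. The function $f(a,\cdot)-f(b,\cdot)$ is a matrix coefficient of the last $n-j$ gates. By Theorem~\ref{thm:ball}, its absolute value is at most $\sqrt{3K\delta}=\eps/(4n)$ everywhere. Hence the maximum of $f$ over $S_j\times G^{n-j}$ drops by at most $\eps/(4n)$ in each step. It follows that $\max_{S_n}f\ge\max f-\eps/2$, and the returned point is $\eps$-optimal.
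\end{proof}

\end{document}
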